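# Bandwidth Gain from Request-Aware Computing in Wireless Multicast Systems: Sharp Dickman Bounds for Ordered Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multicast mobile edge computing (MEC) model of Sun, Chen, Tao and Liu, a device either obtains the output of a task or computes it from the input, which is $\alpha>1$ times smaller. The choice is fixed before the requests arrive. We ask how much bandwidth can be saved by choosing afterwards, with the same cache sizes and average energy budgets. Requests are independent across devices, and static policies may time-share.

With equal channel gains, the supremum of the saving over all systems and all $\alpha$ is exactly $e^{-\gamma}/2\approx28.07\%$ of the bandwidth of pure MEC computing, where $\gamma$ is Euler's constant. This is one of a family of sharp inequalities given by the Dickman distribution. In the low-bandwidth range they extend to *ordered* devices, for which a better channel never comes with a slower processor.

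When cache hits are always served locally, we also determine the worst-case ratio of static to request-aware bandwidth. We find it exactly for every $\alpha$ when channels and processors are identical; it is about $1.352$ at $\alpha=2$. As $\alpha\to\infty$, it is asymptotic to $\ln\alpha/\ln\ln\alpha$ for ordered devices and to $\sqrt\alpha/2$ for arbitrary devices.

## I. Introduction

### A. Motivation

Sun, Chen, Tao and Liu [1] minimize the bandwidth of a server that multicasts task inputs and outputs to devices with limited storage and energy. Their policy is a table that assigns one service route to each device and task. However, the server sees all requests before it transmits, and the energy constraints hold only on average. The route could therefore depend on who else wants the task.

This matters because a transmission is shared and a computation is not. If ten devices request a task, replacing its output by its input costs ten computations. If one device requests it, the same saving costs one.

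For example, take the symmetric scenario of [1] with no caches and with equally many devices and tasks, this number tending to infinity. Suppose an input needs a fraction $\rho<1$ of the bandwidth of an output, and each device can compute a fraction $1/e$ of its requests. The optimal table saves a fraction $(1-\rho)/e$ of the bandwidth [1, Theorem 1]. Sending the input exactly when a task has one requester uses the same energy and saves $(1-\rho)/(e-1)$, which is 58% more. It is natural to ask how large this effect can be.

### B. Contribution

Let $B_{\rm st}$ and $B_{\rm ra}$ be the optimal bandwidths of time-shared static policies and of request-aware policies. Let $B_{\rm MEC}$ be the bandwidth when every requested output is transmitted. Requests are independent across devices. Popularities, input sizes, cache sizes and energy budgets are arbitrary. We answer three questions.

1\) **How much of the MEC bandwidth can request awareness save?**

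Let $D$ have the Dickman distribution. We prove
$$B_{\rm st}\le t\,B_{\rm ra}+\mathbb E(D-t)^+\,B_{\rm MEC}$$
for all $t\ge1$ when the channel gains are equal, and for all $t\ge2$ when the devices are ordered. For each such $t$, no smaller coefficient of $B_{\rm MEC}$ works for all $\alpha$. The case $t=1$ gives $e^{-\gamma}/2$.

2\) **By what factor can it reduce the bandwidth?**

If a device may ignore a cached input and join an output multicast, the factor is unbounded for every $\alpha>1$. If cache hits are always served locally, as in [1], it is bounded in terms of $\alpha$. For identical channels and processors, its worst case is the root $\Gamma(\alpha)$ of one scalar equation. For ordered devices, its worst case is $(1+o(1))\ln\alpha/\ln\ln\alpha$.

3\) **What changes when the devices are not ordered?**

An input multicast can then be limited by the channel of one device and the processor of another. With cache hits served locally, the worst-case factor rises to $(1/2+o(1))\sqrt\alpha$.

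### C. Related Works

*Communications, Computing and Caching Model.* The closest works are [1], its conference version [2], and the coded caching extension of Li, Chen and Tao [3]. In each, the computing decision is independent of the realized requests. State-dependent decisions have been studied for transmission times in cache-assisted MEC [4] and for pushing and caching [5]. To our knowledge, the loss from fixing the choice between input and output has not been bounded before.

*Adaptivity Gaps.* Comparing adaptive with nonadaptive policies is a standard theme in stochastic optimization [6]. Our threshold sets and weights come from the Lovász extension and the greedy algorithm for submodular functions [7].

*Dickman Distribution.* This law is a classical limit of weighted Bernoulli sums, and its Poisson representation is well known [8], [9]. MacRury, Miyake and Toriello [10] use such a limit to obtain the lower bound $(1-e^{-\gamma}/2)^{-1}$ for an online prize-collecting routing problem. Our example at $t=1$ rests on the same limit law and the same integral. Here the Dickman law also supplies matching upper bounds, through a comparison that holds in every finite system.

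Section II describes the model, and Section III formulates the problem. Section IV constructs the static policy. Section V states the main results, Section VI evaluates them, and Section VII concludes. Proofs are in the appendices.

## II. System Model

We use the model of [1], with one server, $K$ devices and $F$ tasks.

### A. Task and Request Models

Task $f$ has input size $I_f$, output size $O_f=\alpha I_f$ and load $w_f$ cycles per bit. In each slot, device $k$ requests one task $A_k$, with $\Pr(A_k=f)=P_{k,f}$. The $A_k$ are independent, and the deadline is $\tau$. We assume $\alpha>1$, since otherwise an output is always at least as cheap as an input.

### B. Caching and Computing Models

Device $k$ stores whole inputs or outputs of total size at most $C_k$. This placement is fixed in advance. Its processor has frequency $\nu_k$. Computing task $f$ takes time $I_fw_f/\nu_k<\tau$ and energy $E_{k,f}=\mu\nu_k^2I_fw_f$, where $\mu$ is a hardware constant. The expected energy per slot must be at most $\bar E_k$.

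### C. Service Mechanism

A request is served in one of four ways.

- **Route 1:** read a cached output.
- **Route 2:** compute from a cached input.
- **Route 3:** receive the input, at rate $I_f/(\tau-I_fw_f/\nu_k)$, and compute.
- **Route 4:** receive the output, at rate $O_f/\tau$.

The ratio of the last two rates is
$$\rho_{k,f}=\frac{1}{\alpha\,(1-I_fw_f/(\nu_k\tau))}>\frac1\alpha .$$

### D. Multicast Transmission Model

Let $a_k$ be the reciprocal of the spectral efficiency of device $k$. For a fixed task, write $\rho_k=\rho_{k,f}$, $a(S)=\max_{k\in S}a_k$ and $\rho(T)=\max_{k\in T}\rho_k$. Empty maxima are zero. If $S$ and $T$ are the sets of requesters on Routes 4 and 3, the task needs bandwidth $O_f/\tau$ times the *cost*
$$a(S)+a(T)\rho(T). \tag{1}$$

The devices are **homogeneous** if all $a_k$ are equal and all $\nu_k$ are equal. They are **ordered** if $a_k<a_l$ implies $\nu_k\ge\nu_l$. Equal channels alone, or equal processors alone, make the devices ordered. Neither definition restricts popularities, caches or energy budgets.

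## III. Problem Formulation and Analysis

**Problem 1 (Average Bandwidth Minimization).** Choose a placement and a routing rule to minimize the expected total bandwidth, subject to the cache and energy constraints.

We denote the optimal value as follows, according to the rules allowed.

- $B_{\rm ra}$ (*request-aware*): the routes are any randomized function of $(A_1,\dots,A_K)$.
- $B_{\rm cf}$ (*cache-first*): the same, but a request whose input or output is cached must use Route 1 or 2.
- $B_{\rm st}$ (*static*): a table of routes is drawn at random, independently of the requests.
- $B^*$: the table is deterministic. This is the optimum studied in [1].

Let $B_{\rm MEC}$ be the bandwidth when every request uses Route 4.

We use $B_{\rm st}$ as the baseline so that rounding losses are not counted as a benefit of seeing the requests. Since $B^*\ge B_{\rm st}$, all our lower bounds apply to $B^*$. The upper bounds carry over, with an additive error, when each task takes a small share of each energy budget.

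**Lemma 1 (Removing Time Sharing).** If $P_{k,f}E_{k,f}\le\eta\bar E_k$ for all $k,f$, where $0<\eta<1$, then
$$B^*\le B_{\rm st}+\Big(\eta+\sqrt{2\eta\ln(K/\eta)}\Big)B_{\rm MEC}.$$

*Proof.* See Appendix A.

## IV. Static Policy Design

We convert any request-aware policy into a static one with the same placement, one task at a time.

### A. Threshold Policy

First make three changes, none of which increases bandwidth or energy:

1. A device with the output cached always uses Route 1.
2. A device with the input cached uses Route 2 in place of Route 3.
3. Whenever $\rho(T)>1$, all of $T$ moves to Route 4.

Fix a task $f$ and write $p_k=P_{k,f}$. Let $U$ consist of the devices with $p_k>0$ that have not cached the output. Let $U_0\subseteq U$ consist of those that have not cached the input either. For a cache-first policy, take $U=U_0$ instead. Devices outside $U$ keep their routes and need no bandwidth.

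The indicators $X_k=\mathbf 1\{A_k=f\}$ are independent. Put $\mathcal X=\{k\in U:X_k=1\}$, and for $S\subseteq U$ put
$$g(S)=\Pr(\mathcal X\cap S\ne\emptyset).$$
Let $L$ be the random cost (1) of the given policy, and let $M=\mathbb E\,a(\mathcal X)$. Then $M$ is at most the expected cost of MEC computing. For a cache-first policy, $\rho_k>1/\alpha$ also gives
$$M\le\alpha\,\mathbb EL. \tag{2}$$

For $k\in U$ and $0<s<1$, define
$$y_k=\Pr(k\text{ uses Route 4}\mid X_k=1),\qquad S_s=\{k\in U:y_k>s\}.$$
The **threshold policy** draws $s$ uniformly and assigns Route 4 to $S_s$. The other devices of $U$ compute, by Route 3 if they are in $U_0$ and by Route 2 otherwise.

Given that it requests $f$, device $k$ computes with probability $1-y_k$, exactly as before. Hence the threshold policy is feasible. It stays feasible if $S_s$ is enlarged independently of the requests.

### B. Comparison with the Dickman Distribution

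Let $\Pi$ be a Poisson process on $(0,1]$ with intensity $dv/v$. For $0\le x<1$, let $D_x$ be the sum of its points in $(x,1]$. Then
$$\mathbb ED_x=1-x,\qquad \operatorname{Var}D_x=(1-x^2)/2.$$
The variable $D=D_0$ has the Dickman distribution. Its density is positive on $(0,\infty)$ and equals $e^{-\gamma}$ on $(0,1]$ [8]. For $t\ge0$, put
$$H_x(t)=\mathbb E(D_x-t)^+,\qquad H=H_0.$$

**Lemma 2 (Dickman Comparison).** Let $X_1,\dots,X_n$ be independent Bernoulli variables with means $p_k>0$, and let $0\le x<1$. Define
$$u_k=\prod_{j\le k}(1-p_j),\quad G=1-u_n,\quad m=1-(1-x)G,$$
$$\pi_k=\frac{|(u_k,u_{k-1}]\cap(m,1]|}{p_k},\qquad Z=\sum_k\pi_kX_k,$$
where $|\cdot|$ denotes length. For all $t\ge0$,
$$\mathbb E(Z-t)^+\le G\,H_x(t). \tag{3}$$
Suppose further that $1\ge y_1\ge\dots\ge y_n\ge0$, and that a random variable $\varphi\in[0,1]$ satisfies $p_ky_k\le\mathbb E[\varphi X_k]$ for all $k$. Then
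$$\int_0^1\min\{g(S_s),(1-x)G\}\,ds=\sum_kp_k\pi_ky_k\le t\,\mathbb E\varphi+G\,H_x(t). \tag{4}$$

*Proof.* See Appendix B.

For $x=0$, the integrand in (4) is $g(S_s)$ and $\pi_k=u_{k-1}$. In that case $p_k\pi_k$ is the probability that $k$ is the first requester.

## V. Bandwidth Gain Analysis

### A. Bandwidth Gain from Request Awareness

**Theorem 1 (Gain Relative to MEC Computing).**

(a) The inequality
$$B_{\rm st}\le t\,B_{\rm ra}+H(t)\,B_{\rm MEC} \tag{5}$$
holds for all $t\ge1$ if the channel gains are equal, and for all $t\ge2$ if the devices are ordered.

(b) For every $\alpha>1$ and $t>0$, there is a sequence of systems with homogeneous devices, identical tasks and uniform requests along which
$$\limsup\frac{B_{\rm ra}}{B_{\rm MEC}}\le\Pr(D>t),\qquad \liminf\frac{B_{\rm st}}{B_{\rm MEC}}\ge\Big(1-\frac1\alpha\Big)\mathbb E[D;D>t].$$

*Proof.* See Appendix C.

Since $\mathbb E[D;D>t]=t\Pr(D>t)+H(t)$, letting $\alpha\to\infty$ shows that $H(t)$ cannot be reduced in (5).

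**Remark 1 (Largest saving).** We have $H(1)=\mathbb E(1-D)^+=e^{-\gamma}/2$. Thus, over all $\alpha$ and all systems with equal channel gains,
$$\sup\frac{B_{\rm st}-B_{\rm ra}}{B_{\rm MEC}}=\frac{e^{-\gamma}}2 .$$

**Remark 2 (Exact tradeoff).** Let $t\ge2$. Consider all $\alpha$ and all systems with ordered devices and $B_{\rm ra}\le\Pr(D>t)B_{\rm MEC}$. The supremum of $B_{\rm st}/B_{\rm MEC}$ over these is exactly $\mathbb E[D;D>t]$. For the lower bound, apply (b) at $t'>t$ and let $t'\downarrow t$. With equal channel gains, the same holds for $t\ge1$.

### B. Bandwidth Gain from Routing Cache Misses

In Theorem 1(b), the ratio $B_{\rm st}/B_{\rm ra}$ has lower limit at least $(1-1/\alpha)t$. It is therefore unbounded for every $\alpha>1$. Cache-first policies behave differently.

Define $\Gamma(\alpha)$ as the solution $\Gamma>1$ of
$$H_{1/\alpha}\Big(\big(1-\tfrac1\alpha\big)\Gamma\Big)=\frac{\Gamma-1}{\alpha}. \tag{6}$$
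It exists and is unique because the left side is positive, continuous and decreasing in $\Gamma$. Also define
$$\Gamma^+(\alpha)=\min_{t\ge2}\{t+\alpha H(t)\}.$$

**Theorem 2 (Worst-Case Ratio).** Fix $\alpha>1$.

(a) Over systems with homogeneous devices, $\sup B_{\rm st}/B_{\rm cf}=\Gamma(\alpha)$.

(b) For ordered devices, $B_{\rm st}\le\Gamma^+(\alpha)B_{\rm cf}$.

(c) As $\alpha\to\infty$, both $\Gamma(\alpha)$ and $\Gamma^+(\alpha)$ equal $(1+o(1))\ln\alpha/\ln\ln\alpha$.

*Proof.* See Appendix D.

Here and below, ratios are taken over systems with a positive denominator.

**Remark 3 (Extremal systems).** The examples for Theorems 1(b) and 2(a) depart from the symmetric scenario of [1] only in their energy budgets. Their request-aware policy is a weighted vote: an output is sent when the total weight of its requesters exceeds a threshold.

### C. Bandwidth Gain for Arbitrary Devices

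**Theorem 3 (Unordered Channels and Processors).** Let $\Lambda=\sqrt\alpha/2+5\alpha^{1/3}$. Every system satisfies
$$B_{\rm st}\le(t+\Lambda)B_{\rm ra}+H(t)B_{\rm MEC}\qquad(t\ge0).$$
Over all systems with a given $\alpha>1$,
$$\frac{1+\sqrt\alpha}{2}\le\sup\frac{B_{\rm st}}{B_{\rm cf}}\le\Lambda+\Gamma^+(\alpha).$$
In particular, this supremum is $(1/2+o(1))\sqrt\alpha$.

*Proof.* See Appendix E.

**Remark 4.** The lower bound uses two devices and no binding energy constraint. Its cause is the product of two maxima in (1), so it is specific to the model's use of one multicast group per input.

## VI. Numerical Results

The Dickman density on $[1,2]$ is $e^{-\gamma}(1-\ln u)$ [8]. This gives the following points on the tradeoff of Remark 2.

| $t$ | $H(t)$ | Request-aware: $\Pr(D>t)$ | Static: $\mathbb E[D;D>t]$ |
|---|---|---|---|
| 1 | 0.2807 | 0.4385 | 0.7193 |
| 2 | 0.0464 | 0.0940 | 0.2343 |

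For $x>0$, the variable $D_x$ has an atom of mass $x$ at zero, no mass in $(0,x]$, and density $x/u$ on $(x,\min\{2x,1\})$. Substituting $H_x(t)=1-x-t+\mathbb E(t-D_x)^+$ into (6) gives
$$\Gamma(\alpha)=\frac{\alpha^2}{\alpha^2-\alpha+1}\qquad(1<\alpha\le7/4).$$
At $\alpha=2$, equation (6) becomes $4\Gamma-\Gamma\ln\Gamma=5$, whose root in $(1,2)$ is $\Gamma(2)\approx1.352$.

## VII. Conclusion

For independent requests and time-shared static policies, we have shown the following.

- With equal channel gains, seeing the requests saves at most $(e^{-\gamma}/2)B_{\rm MEC}$, and the constant is sharp.
- For cache-first policies and homogeneous devices, the worst-case ratio is exactly $\Gamma(\alpha)$.
- For cache-first policies, that ratio is asymptotic to $\ln\alpha/\ln\ln\alpha$ for ordered devices and to $\sqrt\alpha/2$ for arbitrary devices.

We have not determined whether (5) holds for all ordered devices when $1\le t<2$. The exact ratios at finite $\alpha$ beyond homogeneous devices also remain open.

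## Appendix A: Proof of Lemma 1

Let $\epsilon=\sqrt{2\eta\ln(K/\eta)}$. Since $B^*\le B_{\rm MEC}$, we may assume $\epsilon<1$.

Keep the placement of an optimal static policy. Independently for each task, assign Route 4 to every device with probability $\epsilon$. Otherwise draw that task's routes from the static policy. The resulting table has expected bandwidth at most $B_{\rm st}+\epsilon B_{\rm MEC}$.

The average energy of device $k$ is a sum of independent terms in $[0,\eta\bar E_k]$, with total mean at most $(1-\epsilon)\bar E_k$. By the Chernoff bound, it exceeds $\bar E_k$ with probability at most
$$\exp\{(\epsilon+\ln(1-\epsilon))/\eta\}\le e^{-\epsilon^2/(2\eta)}=\eta/K.$$
If any budget is exceeded, replace the table by MEC computing. This adds at most $\eta B_{\rm MEC}$ in expectation. Every outcome is now feasible, and some outcome is no worse than the mean. ∎

## Appendix B: Proof of Lemma 2

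If some $p_k=1$, all later weights vanish, so we discard those indices when proving (3). Let $\Delta_k=(u_k,u_{k-1}]$. The process $\Pi$ meets $\Delta_k$ with probability $1-u_k/u_{k-1}=p_k$, independently over $k$. We may therefore realize $X_k$ as the indicator of this event.

The sum of the points in $\Delta_k\cap(m,1]$ has mean $p_k\pi_k$. It vanishes when $X_k=0$ and is independent of the other indicators. Since $m\ge u_n$, it follows that
$$Z=\mathbb E[D_m\mid X_1,\dots,X_n]. \tag{7}$$
Jensen's inequality gives $\mathbb E(Z-t)^+\le H_m(t)$.

Next let $\psi(z)=(z-t)^+$. Adding the points of $\Pi$ in decreasing order gives
$$\psi(D_x)=\sum_{v\in\Pi,\ v>x}\big[\psi(D_v+v)-\psi(D_v)\big].$$
Let $\xi_v$ be the largest point of $\Pi$ in $(0,v]$. It is uniform on $(0,v)$ and independent of $D_v$. The Mecke formula for sums over Poisson points [11, Theorem 4.1] yields
$$H_x(t)=\int_x^1\frac{\mathbb E[\psi(D_v+v)-\psi(D_v)]}{v}\,dv=\int_x^1\Pr(D_v+\xi_v>t)\,dv.$$
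For each realization, $D_v+\xi_v$ is nonincreasing in $v$. Hence the integrand is nonincreasing, and so is its average $H_x(t)/(1-x)$. Since $m\ge x$ and $1-m=(1-x)G$, we get $H_m(t)\le G\,H_x(t)$. This proves (3).

Each $S_s$ is an initial segment of the indices, so
$$\sum_{k\in S_s}p_k\pi_k=\min\{g(S_s),(1-x)G\}.$$
Integrating over $s$ gives the equality in (4). Finally,
$$\sum_kp_k\pi_ky_k\le\mathbb E[\varphi Z]\le t\,\mathbb E\varphi+\mathbb E(Z-t)^+ .$$
Together with (3), this proves (4). ∎

## Appendix C: Proof of Theorem 1

For (a), it suffices to find, for each task, a feasible static rule whose cost $L_{\rm st}$ satisfies
$$\mathbb EL_{\rm st}\le t\,\mathbb EL+H(t)M. \tag{8}$$
Multiplying by $O_f/\tau$ and summing then gives (5).

*1) Equal channel gains, $t\ge1$.* Scale so that $a_k=1$, whence $M=g(U)$. Let $W=\rho(\mathcal X\cap U_0)$, a nondecreasing function of $X=(X_k)_{k\in U}$. Consider the functions $\varphi$ from the support of $X$ to $[0,1]$ that satisfy
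$$\mathbb E[\varphi+(1-\varphi)W]\le\mathbb EL,\qquad \mathbb E[\varphi X_k]\ge p_ky_k\quad(k\in U). \tag{9}$$
They form a compact set. It is nonempty because it contains the conditional probability, given $X$, that the output is sent. Choose $\varphi$ in this set to maximize $\sum_k\mathbb E[\varphi X_k]$.

This $\varphi$ is nondecreasing. Otherwise it decreases between two states that differ only by changing some $X_j$ from 0 to 1. Replace its two values by their probability-weighted average. This preserves $\mathbb E\varphi$ and $\mathbb E[\varphi X_k]$ for $k\neq j$, and it does not decrease $\mathbb E[\varphi W]$. It strictly increases $\mathbb E[\varphi X_j]$, a contradiction.

Raise each $y_k$ to $\mathbb E[\varphi\mid X_k=1]$ and use the threshold policy, which remains feasible. Order $U$ by decreasing $y_k$. By (4), the expected output cost is at most $t\,\mathbb E\varphi+H(t)M$.

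For $V\subseteq U_0$, let $\mathcal L_k$ be the event that $k$ is the last requester in $V$. The set $V\setminus S_s$ contains a requester exactly when the last requester $k$ has $y_k\le s$. The event $\mathcal L_k$ fixes $X_k=1$ and sets some other coordinates to zero. Whenever it has positive probability, monotonicity and independence give $\mathbb E[\varphi\mid\mathcal L_k]\le y_k$. Therefore
$$\int_0^1g(V\setminus S_s)\,ds=\sum_{k\in V}\Pr(\mathcal L_k)(1-y_k)\le\mathbb E[1-\varphi;\ \mathcal X\cap V\ne\emptyset]. \tag{10}$$
Take $V=\{k\in U_0:\rho_k>\sigma\}$ and integrate over $\sigma>0$. The expected input cost is then at most $\mathbb E[(1-\varphi)W]$. Since $t\ge1$, (9) gives (8).

*2) Ordered devices, $t\ge2$.* Use the threshold policy with the original $y_k$. Devices in $U_0$ with $\rho_k>1$ have $y_k=1$, so neither policy puts them on Route 3. For $\theta>0$ and $0<\sigma<1$, let
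$$U_\theta=\{k\in U:a_k>\theta\},\qquad V=V_{\theta,\sigma}=\{k\in U_\theta\cap U_0:\rho_k>\sigma\}.$$
The rectangles $(0,a_k)\times(0,\rho_k)$ are nested because the devices are ordered. Thus (1) equals
$$\int_0^\infty\!\!\int_0^1\big(\mathbf 1\{S\cap U_\theta\ne\emptyset\}+\mathbf 1\{T\cap V\ne\emptyset\}\big)\,d\sigma\,d\theta .$$

Let $\mathcal E_\theta$ be the event that the given policy serves some device of $U_\theta$ by Route 4. Let $\mathcal V=\{\mathcal X\cap V\ne\emptyset\}$ and $v=\Pr(\mathcal V)$. For the given policy, the integrand is at least 1 on $\mathcal E_\theta\cup\mathcal V$. Also $M=\int_0^\infty g(U_\theta)\,d\theta$. Since $t\ge2$, (8) will follow from
$$\int_0^1\big[g(S_s\cap U_\theta)+g(V\setminus S_s)\big]ds\le2v+t\Pr(\mathcal E_\theta\setminus\mathcal V)+H(t)g(U_\theta). \tag{11}$$

Order $U_\theta$ by decreasing $y_k$, and take $\pi_k$ and $Z$ from Lemma 2 with $x=0$. By the equalities in (4) and (10), the left side of (11) is
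$$\sum_{k\in U_\theta}p_k\pi_ky_k+\sum_{k\in V}\Pr(\mathcal L_k)(1-y_k).$$
Let $V_1=\{k\in V:p_k\pi_k\ge\Pr(\mathcal L_k)\}$, $V_2=V\setminus V_1$ and $z=\sum_{k\in V_1}p_k\pi_k$. Here $z$ is the probability that the first requester lies in $V_1$, so $z\le g(V_1)$. Similarly, $\sum_{k\in V_2}\Pr(\mathcal L_k)\le g(V_2)$. The terms with $k\in V$ therefore total at most $z+g(V_2)$.

The variable $Z'=\sum_{k\in U_\theta\setminus V}\pi_kX_k$ is independent of $\mathcal V$. It satisfies $Z'\le Z$ and $\mathbb EZ'\le1-z$. By (3), the remaining terms total at most
$$\mathbb E[Z';\mathcal E_\theta]\le v(1-z)+t\Pr(\mathcal E_\theta\setminus\mathcal V)+H(t)g(U_\theta).$$
Finally,
$$z+g(V_2)+v(1-z)=v+z(1-v)+g(V_2)\le v+g(V_1)(1-g(V_2))+g(V_2)=2v.$$
This proves (11).

*3) The voting systems.* Fix $0\le x<1$ and $t>0$. Take $F$ identical tasks, each requested with probability $p=1/F$, and $K=F^2$ homogeneous devices with $a_k=1$. Take $\pi_k$ and $Z$ from Lemma 2 with $n=K$.

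For each task, the *voting policy* serves all requesters by Route 4 if that task's $Z$ exceeds $t$. Otherwise they all compute. Put $y_k=\Pr(Z>t\mid X_k=1)$, and give device $k$ exactly the energy to compute a fraction $1-y_k$ of its requests. The voting policy meets these budgets, and
$$\sum_kp\pi_ky_k=\mathbb E[Z;Z>t],\qquad \sum_{k\in S}p\pi_k\le\min\{g(S),1-x\}\quad\text{for all }S. \tag{12}$$
For the inequality, the lengths $|\Delta_k|$ decrease, the first $|S|$ of them sum to $g(S)$, and $\sum_kp\pi_k\le1-x$.

As $F\to\infty$, we have $G\to1$ and $m\to x$. If $l\le K$ is the last index with $u_l\ge m$, then $m\le u_l\le m+p$, and
$$\operatorname{Var}Z\ge\sum_{k\le l}p(1-p)^{2k-1}=\frac{(1-p)(1-u_l^2)}{2-p}\longrightarrow\frac{1-x^2}{2}.$$
By (7), $\mathbb E(D_m-Z)^2=\operatorname{Var}D_m-\operatorname{Var}Z\to0$. Hence $Z\to D_x$ in $L^1$ under this coupling.

*4) Proof of (b).* Take $x=0$, and give each device a cache just large enough for all inputs. With all inputs cached, the voting policy costs $\Pr(Z>t)\to\Pr(D>t)$ per task. MEC computing costs $G\to1$ per task.

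Consider any static policy, with any placement. Let $q_{k,j}$ be the probability that it assigns Route $j$ to device $k$ for a uniformly random task. The cache and energy constraints give
$$\alpha q_{k,1}+q_{k,2}\le1,\qquad q_{k,2}+q_{k,3}\le1-y_k.$$
Add these with weights $1/\alpha$ and $1-1/\alpha$, and subtract from $\sum_jq_{k,j}=1$. The result is
$$q_{k,4}+q_{k,3}/\alpha\ge(1-1/\alpha)y_k.$$
Assigning Route 4 to $S$ and Route 3 to $T$ has expected cost at least $g(S)+g(T)/\alpha$. By (12), the average cost per task is therefore at least
$$\sum_kp\pi_k\big(q_{k,4}+q_{k,3}/\alpha\big)\ge(1-1/\alpha)\,\mathbb E[Z;Z>t].$$
Since $D$ has no atoms, this tends to $(1-1/\alpha)\mathbb E[D;D>t]$. ∎

## Appendix D: Proof of Theorem 2

Write $\Gamma=\Gamma(\alpha)$.

*1) Upper bound in (a).* Let $\Psi(x)=H_x((1-x)\Gamma)-x(\Gamma-1)$. For $x'<x$, the difference $D_{x'}-D_x$ is independent of $D_x$ and has mean $x-x'$. Jensen's inequality and the 1-Lipschitz property of $H_x$ give
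$$H_{x'}((1-x')\Gamma)\ge H_x\big((1-x)\Gamma+(x-x')(\Gamma-1)\big)\ge H_x((1-x)\Gamma)-(x-x')(\Gamma-1).$$
Thus $\Psi$ is nonincreasing. By (6), $\Psi(x)\le0$ for $1/\alpha\le x<1$.

Fix a cache-first policy and a task. Scale so that $a_k=1$, let $\rho$ be the common value of $\rho_k$, and let $G=g(U)$. If $\rho\ge1$, assigning Route 4 to all of $U$ costs $G\le\mathbb EL$.

If $\rho<1$, let $\mathcal E$ be the event that the output is sent. Then
$$\mathbb EL\ge\rho G+(1-\rho)\Pr(\mathcal E).$$
Use the threshold policy, but enlarge $S_s$ to $U$ whenever $g(S_s)\ge(1-\rho)G$. Given $s$, its expected cost is at most $\rho G+\min\{g(S_s),(1-\rho)G\}$. Apply (4) with $x=\rho$, $t=(1-\rho)\Gamma$ and $\varphi=\mathbf 1_{\mathcal E}$. Since $\Psi(\rho)\le0$,
$$\mathbb EL_{\rm st}\le\rho G+(1-\rho)\Gamma\Pr(\mathcal E)+G\rho(\Gamma-1)\le\Gamma\,\mathbb EL.$$

*2) Lower bound in (a).* Use the voting systems with $x=1/\alpha$, $t=(1-x)\Gamma$ and no caches. Let the common processor frequency grow with $F$, so that $\rho\downarrow x$. The voting policy is cache-first. Its cost per task is at most
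$$x+(1-x)\Pr(Z>t)+o(1).$$

A static table that assigns Route 4 to $S$ has expected cost $g(S)+\rho\,g(S^c)$. One of $S$ and $S^c$ has at least $K/2$ members, and so contains a requester with probability at least $1-\delta$, where $\delta=(1-p)^{K/2}\to0$. In either case,
$$g(S)+\rho\,g(S^c)\ge x+\min\{g(S),1-x\}-\delta .$$
The energy constraints force $q_{k,4}\ge y_k$. By (12), the static cost per task is at least $x+\mathbb E[Z;Z>t]-\delta$. By (6), $\mathbb E(Z-t)^+\to H_x(t)=x(\Gamma-1)$. The lower bound therefore equals
$$\Gamma\big[x+(1-x)\Pr(Z>t)\big]-o(1).$$
The bracket is at least $x>0$, so the ratio has lower limit at least $\Gamma$.

*3) Proof of (b).* Combine (8) with (2), sum over tasks, and minimize over $t\ge2$.

*4) Proof of (c).* Let $\ell=\ln\alpha/\ln\ln\alpha$, and fix $\epsilon,x\in(0,1)$. For $\lambda\ge0$,
$$\mathbb Ee^{\lambda D}=\exp\int_0^1\frac{e^{\lambda v}-1}{v}\,dv\le\exp(e^\lambda-1).$$
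Taking $\lambda=\ln t$ gives $H(t)\le e^{t-t\ln t}$ for $t\ge e$. At $t=(1+\epsilon)\ell$, this is at most $1/\alpha$ for large $\alpha$. Hence $\Gamma^+(\alpha)\le(1+\epsilon)\ell+1$.

For the other direction, $D_x\ge t+1$ whenever $(x,1]$ contains exactly $\lceil(t+1)/x\rceil$ points. The number of points there is Poisson with mean $\ln(1/x)$. Thus, as $t\to\infty$,
$$H_x(t)\ge\exp\{-(1+o(1))(t/x)\ln t\}.$$
For $\alpha\ge1/x$, (6) gives $(\Gamma-1)/\alpha\ge H_x(\Gamma)$. If $\Gamma\le(1-\epsilon)x\ell$, this implies $\ell/\alpha\ge\alpha^{-(1-\epsilon)+o(1)}$, which fails for large $\alpha$.

Parts (a) and (b) give $\Gamma\le\Gamma^+(\alpha)$. Letting $\epsilon\downarrow0$ and $x\uparrow1$ finishes the proof. ∎

## Appendix E: Proof of Theorem 3

*1) Upper bounds.* By (2), both follow from the per-task inequality
$$\mathbb EL_{\rm st}\le(t+\Lambda)\mathbb EL+H(t)M. \tag{13}$$
If $\mathbb EL=0$, the threshold policy also costs zero. Otherwise scale the $a_k$ so that $\mathbb EL=1$.

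Apply (4) to each $U_\theta$, with $x=0$ and $\varphi=\mathbf 1_{\mathcal E_\theta}$, and integrate over $\theta$. This step does not need ordered devices, and it gives
$$\mathbb E\,a(S_s\cap\mathcal X)\le t+H(t)M. \tag{14}$$

Put $\zeta=\alpha^{1/3}$ and $Q=\{k\in U_0:\rho_k>1/\zeta\text{ or }a_k\le\zeta\}$. Partition $U_0\setminus Q$ into
$$N_1=\{\rho_k\le\zeta^{-2}\},\quad N_2=\{\rho_k>\zeta^{-2},\ a_k>\zeta^2\},\quad N_3=\{\rho_k>\zeta^{-2},\ a_k\le\zeta^2\}.$$
Write $\hat a_i=a(N_i\cap\mathcal X)$ and $\hat\rho_i=\rho(N_i\cap\mathcal X)$. Every requester $k\in U_0$ forces $L\ge a_k\min\{\rho_k,1\}$. Consequently,
$$a(Q\cap\mathcal X)\le\zeta L+\zeta,\qquad \hat a_1\le\zeta^3L,\qquad \hat\rho_2\le\zeta^{-2}L. \tag{15}$$

Consider two static rules. The first assigns Route 4 to $S_s\cup Q$, and the second to $S_s\cup Q\cup N_3$. Under either rule, let $k$ maximize $a_k$ among the requesters on Route 3, if there are any.

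- If $k\notin N_1$, the input cost is at most $a_k/\zeta\le\zeta a_k\rho_k\le\zeta L$.
- If $k\in N_1$, it is at most $\hat a_1(\zeta^{-2}+\hat\rho_2+\hat\rho_3)\le\zeta L+\hat a_1\hat\rho_2+\hat a_1\hat\rho_3$. The last term is absent under the second rule.

The three classes request independently, so (15) gives $\mathbb E[\hat a_1\hat\rho_2]\le\zeta$. With (14) and (15), the better rule has expected cost at most
$$t+H(t)M+4\zeta+\min\{\mathbb E\hat a_1\,\mathbb E\hat\rho_3,\ \mathbb E\hat a_3\}. \tag{16}$$

We claim that, in every realization of the given policy,
$$\hat a_1/\alpha+\hat a_3\hat\rho_3\le(1+1/\zeta)L. \tag{17}$$
There are three cases.

- If $N_3$ has no requester, (15) suffices.
- Suppose $N_3$ has requesters and all use Route 3. Then $L\ge\hat a_3\hat\rho_3$. Also $L\ge\hat a_1\zeta^{-2}$, whichever route the requester attaining $\hat a_1$ uses. Hence $\hat a_1/\alpha\le L/\zeta$.
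- Suppose a requester in $N_3$ uses Route 4. Then the output cost exceeds $\zeta\ge\hat a_3\hat\rho_3$. Moreover, $\hat a_1/\alpha$ is at most the input cost or at most $L/\alpha$, according to the route of the requester attaining $\hat a_1$.

This proves (17).

Nondecreasing functions of independent variables are nonnegatively correlated, by Harris's inequality [12]. Thus $\mathbb E\hat a_3\,\mathbb E\hat\rho_3\le\mathbb E[\hat a_3\hat\rho_3]$. The minimum in (16) is at most the geometric mean of its two terms, and hence at most
$$\sqrt{\alpha\,\mathbb E[\hat a_1/\alpha]\,\mathbb E[\hat a_3\hat\rho_3]}\le\frac{\sqrt\alpha}{2}\Big(1+\frac1\zeta\Big)\le\frac{\sqrt\alpha}{2}+\zeta .$$
The first inequality uses (17) and the arithmetic–geometric mean inequality. This proves (13).

*2) Lower bound.* Take two devices with no caches and enough energy to compute every request. Device 2 always requests task 1. Device 1 requests task 1 with probability $p$, and otherwise requests task 2. Choose
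$$a_1=\sqrt\alpha/p,\qquad a_2=1,\qquad \rho_{1,1}\downarrow1/\alpha,\qquad \rho_{2,1}=1/\sqrt\alpha,$$
and let $p\to0$. Make task 2 small enough, depending on $p$, that its bandwidth tends to zero.

For task 1, the static route pairs $(3,3)$, $(3,4)$, $(4,3)$ and $(4,4)$ have limiting expected costs
$$1+\alpha^{-1/2},\qquad 1+\alpha^{-1/2},\qquad \sqrt\alpha+\alpha^{-1/2},\qquad \sqrt\alpha+1.$$
Every static mixture therefore costs at least $1+\alpha^{-1/2}-o(1)$.

Now let device 1 always use Route 3. Let device 2 use Route 4 when device 1 requests task 1, and Route 3 otherwise. This cache-first policy costs
$$(1-p)\alpha^{-1/2}+p(1+a_1\rho_{1,1})\longrightarrow2\alpha^{-1/2}.$$
The ratio has lower limit at least $(1+\sqrt\alpha)/2$. ∎
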